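\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\VV}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EEe}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ov}[1]{\overline{#1}}

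\title{Coverage regret certificates of exact minimax size\\ under stratified auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $B$ documentary fragments have been selected out of $K$, and that
a stratified audit is used to bound the query coverage lost against the best
selection. Serdyukova (2026) obtains such a certificate from a simultaneous
Bernstein bound along a comparison network. We strengthen that bound and find
the smallest possible size of a certificate. The envelopes that the network
bound requires in advance can be replaced by their values on the audit sample.
A second simultaneous bound uses no network and replaces $K/B$ by the observed
number of relevant fragments per query. If that number is at most $d$ on
average and $n$ queries are audited in proportion to the strata, the minimax
excess of an honest certificate over the true regret is $(1+o(1))\psi$, where
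$\psi=\sqrt{B\log m/(2n)}$ and $m=\min\{d,K/B\}$, uniformly in $B$ as
$m\to\infty$ and $\psi\to0$. The constant is also determined for every other
allocation. It is attained by a finite-sample certificate that does not know
$d$. In the worst case every network certificate is asymptotically at least
twice as large.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62G15, 62C20; secondary 60E15, 90C27.

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

A retrieval system with a limited budget keeps only some of the available
documentary fragments. The regret of the retained set is the expected query
coverage it loses against the best affordable set. A certificate is an upper
confidence bound for this regret that is valid for every query distribution.
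Relevance labels are expensive, so one wants the smallest certificate that a
given audit can support.

\citet{Serdyukova26} formulates this problem for a stratified audit with
estimated stratum proportions. The main theorem of that paper bounds the errors
of all coverage contrasts at once by summing Bernstein radii along a network
fixed before the audit, and a regret certificate follows. The radii involve
the logarithm of the number of competitors, about $B\log(K/B)$ when $B$ of $K$
fragments are kept. Their linear terms shrink for redundant fragments only if
uniform envelopes are known beforehand. No lower bound on the size of a
certificate is given.

Several lines of work bear on these points. A one-sided bound for a maximum
needs no multiplicity correction. This is the intersection--union principle
\citep{Berger82}. It underlies optimality-gap bounds in stochastic programming
\citep{MakMortonWood99,GuiguesJuditskyNemirovski17}, and a bound of this type
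for coverage with iid sampling appears in \citet{Pellegrina23}, together with
uniform bounds based on Rademacher averages and VC dimension. The resulting
certificates still carry the upward bias of an empirical maximum, and it is not
evident that this bias has to be paid. For some nonsmooth functionals the
plug-in estimate loses an unbounded factor \citep{CaiLow11}. In the other
direction, \citet{GoldwasserEtAl21} exhibit a hypothesis class for which
verifying near-optimality costs as much as learning, up to logarithmic factors.
\citet{Kehne26} shows that \emph{finding} an $\eps$-optimal cover takes order
$B\eps^{-2}\log K$ samples when $K\ge B^{1+\Omega(1)}$. These results do not
determine the cost of certifying a given selection.

We prove four theorems. The network bound remains true when its envelopes are
read from the audit, at an additive cost that does not involve the number of
competitors (Theorem~\ref{th:envelope}). For maximum-type coverage there is an
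observable, variance-sensitive simultaneous bound with no network and no
dependence on $K$ (Theorem~\ref{th:load}). The intersection--union principle
gives a certificate with no network, envelope or variance predictor
(Theorem~\ref{th:regret}). The main result, Theorem~\ref{th:minimax}, shows
that this certificate is asymptotically minimax, including the constant. Let
$\pi_h$ be the stratum probabilities, $n_h$ the audit counts, and $d$ a bound
on the mean number of fragments relevant to a query. The certificate exceeds
the regret by at most $(1+o(1))\psi$, where
\begin{equation}\label{eq:psi}
 \psi=\sqrt{\tfrac12\,vB\log m},\qquad
 v=\sum_h\frac{\pi_h^2}{n_h},\qquad m=\min\{d,K/B\},
\end{equation}
and every honest procedure reports at least $(1-o(1))\psi$ on some instance
whose regret is $o(\psi)$. The only requirements are $m\to\infty$ and
$\psi\to0$, so $B$ may grow arbitrarily fast relative to $m$. For every choice
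of network, the certificate in Theorem~4 of \citet{Serdyukova26} is at least
$(2-o(1))\psi$ on an instance with zero regret, and without known envelopes it
becomes vacuous as $K$ grows (Proposition~\ref{prop:compare}).

The reduction behind Theorem~\ref{th:regret} is classical. The contributions
are the two simultaneous bounds and the exact minimax size.
Theorems~\ref{th:envelope}--\ref{th:regret} hold at every sample size, whereas
the optimality statement is asymptotic and concerns the worst case.

%% =====================================================================
\section{Statistical model and notation}\label{sec:model}
%% =====================================================================

\subsection{Selection and screening}

We use the model of \citet{Serdyukova26}. A query $Q$ has an unknown law $P$.
Fragment $j\in\{1,\ldots,K\}$ has a positive cost and a measurable relevance
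function $r_j$ with values in $[0,1]$. Let $\HH_B$ be the family of sets of
total cost at most $B$, and let $s\ge1$ be the largest cardinality of such a
set. With $\max\varnothing=0$, put
\[
 h_S=\max_{j\in S}r_j,\qquad F(S)=\EE h_S(Q),\qquad
 R_B(S)=\max_{T\in\HH_B}F(T)-F(S).
\]
A pilot stage, which generates a sigma-field $\mathscr F_0$, returns a
selection $\wh S$ and a family $\CC$ with $\wh S\in\CC\subseteq\HH_B$. We
suppose that $\CC$ contains a maximizer of $F$ over $\HH_B$ with probability at
least $1-\alpha_s$. The choice $\CC=\HH_B$ allows $\alpha_s=0$.

\subsection{The audit design}

Each query has an observable stratum $X\in\{0,\ldots,H-1\}$. Write
$\pi_h=\PP(X=h)>0$, and let $P_h$ be the law of $Q$ given $X=h$.

\begin{assumption}[Unlabelled sample]\label{ass:unlabelled}
The estimates $\wh\pi_h$ are the stratum frequencies among $N_u$ queries that
are iid from $P$ given $\mathscr F_0$.
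\end{assumption}

\begin{assumption}[Stratified audit]\label{ass:audit}
Let $\mathscr G$ be generated by the pilot, the unlabelled sample and the
counts $n_h\ge2$. Given $\mathscr G$, the audited queries $Q_{h,i}$,
$1\le i\le n_h$, are independent and $Q_{h,i}\sim P_h$. The values
$h_T(Q_{h,i})$, $T\in\CC$, are observed.
\end{assumption}

Both assumptions are in force throughout. An object is \emph{pre-audit} if it
is $\mathscr G$-measurable. Probabilities in
Sections~\ref{sec:single}--\ref{sec:load} are conditional on $\mathscr G$. Set
\[
 n=\sum_hn_h,\qquad \wh v=\sum_h\frac{\wh\pi_h^2}{n_h},\qquad
 b=\max_h\frac{\wh\pi_h}{n_h}.
\]
For a bounded function $g$, let $s_h^2(g)$ be its unbiased sample variance in
stratum $h$, and define
\begin{gather*}
 \wt Pg=\sum_h\wh\pi_hP_hg,\qquad
 \wh Pg=\sum_h\frac{\wh\pi_h}{n_h}\sum_{i=1}^{n_h}g(Q_{h,i}),\qquad
 \nu(g)=\wt Pg-\wh Pg,\\
 \sigma^2(g)=\sum_h\frac{\wh\pi_h^2}{n_h}\VV_{P_h}(g),\qquad
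 \wh\sigma^2(g)=\sum_h\frac{\wh\pi_h^2}{n_h}s_h^2(g).
\end{gather*}
Both $\sigma$ and $\wh\sigma$ are seminorms. A variance is an average of
squared differences, so neither increases when $g$ is composed with a
$1$-Lipschitz map. Since $n_h/(n_h-1)\le2$,
\begin{equation}\label{eq:sigma-bounds}
 \wh\sigma^2(g)\le2b\,\wh Pg^2,\qquad \wh\sigma^2(g)\le2\wh v\,\sup g^2.
\end{equation}
The contrast of $T$ is $D_T=h_T-h_{\wh S}$. Its mean, estimate and audit error
are $\Delta_T=PD_T$, $\wh\Delta_T=\wh PD_T$ and $Z_T=\nu(D_T)$. Thus
\begin{equation}\label{eq:decomp}
 \Delta_T-\wh\Delta_T=Z_T+(P-\wt P)D_T.
\end{equation}

\subsection{The network certificate}\label{sec:network}

A network consists of pre-audit maps $\Pi_0,\ldots,\Pi_L:\CC\to\CC$ with
$\Pi_0\equiv\wh S$ and $\Pi_L(T)=T$. Put
$e_\ell(T)=(\Pi_\ell(T),\Pi_{\ell-1}(T))$, and let $\EEe_\ell$, assumed
nonempty, be the set of these pairs whose two entries differ. For an edge
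$e=(S,S')$ let $G_e=h_S-h_{S'}$. Fix $\alpha_1,\ldots,\alpha_L>0$ with sum
$\alpha_a<1$, and put $t_\ell=\log(|\EEe_\ell|/\alpha_\ell)$. We write
$\sum_{(\ell,e)\in T}$ for the sum over the levels at which $e=e_\ell(T)$
belongs to $\EEe_\ell$.

Let $d_\infty(e)$ be the maximum over $h$ of $\wh\pi_h/n_h$ times the essential
oscillation of $G_e$ under $P_h$. Suppose that $\ov v_e\ge\sigma^2(G_e)$ and
$\ov b_e\ge d_\infty(e)$ for all edges, with probability at least
$1-\alpha_v$. Theorem~1 of \citet{Serdyukova26} states that, with probability
at least $1-\alpha_a-\alpha_v$,
\begin{equation}\label{eq:old}
 Z_T\le\mathfrak R(T):=\sum_{(\ell,e)\in T}
 \Bigl\{\sqrt{2\ov v_et_\ell}+\tfrac13\ov b_et_\ell\Bigr\}
 \qquad\text{for all }T\in\CC.
\end{equation}
A known envelope $|G_e|\le\eps$ permits $\ov b_e=2\eps b$, and the universal
choice is $\ov b_e=2b$. Theorem~4 of that paper gives the certificate
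$\ov R_{\mathrm{red}}=\min\{1,\max_{T\in\CC}U_T\}$. Here $U_{\wh S}=0$, and for
$T\ne\wh S$ the number $U_T$ is $\wh\Delta_T+\mathfrak R(T)$ plus a nonnegative
correction for the estimated proportions. We write $J=|\CC|-1$.

%% =====================================================================
\section{Pooled inequalities for a single function}\label{sec:single}
%% =====================================================================

The following bounds are standard in substance. Part (f) is a stratified
counterpart of the standard-deviation bound of \citet{MaurerPontil09}.

\begin{lemma}[Deviations of one function]\label{lem:single}
Let the function $g$ and the numbers $x>0$, $\eps\ge0$ be pre-audit; they may
depend on $P$. Each of the following holds with probability at least
$1-\ee^{-x}$.
\begin{enumerate}
\item[(a)] If $0\le g\le1$, then $\nu(g)\le\sqrt{\wh vx/2}$.
\item[(b)] If $|g|\le1$, then $\nu(g)\le(2bx\,\wt Pg^2)^{1/2}+bx/3$.
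\item[(c)] If $0\le g\le1$, then $\wh Pg\le2\wt Pg+bx$.
\item[(d)] If $0\le g\le1$, then $\nu(g)\le(2bx\,\wt Pg)^{1/2}$.
\item[(e)] If $|g|\le\eps$, then $\nu(g)\le\sigma(g)\sqrt{2x}+\frac23\eps bx$.
\item[(f)] If $|g|\le\eps$, then $\sigma(g)\le\wh\sigma(g)+\eps b\sqrt{12x}$.
\end{enumerate}
Together, (e) and (f) imply
\begin{equation}\label{eq:eb}
 \nu(g)\le\wh\sigma(g)\sqrt{2x}+6\eps bx.
\end{equation}
\end{lemma}
\begin{proof}
Part (a) is the inequality of \citet{Hoeffding63}. If $Y_i\le c$ are
independent and $\sum_i\EE Y_i^2\le w$, then
$\sum_i(Y_i-\EE Y_i)\le\sqrt{2wx}+cx/3$ with probability at least $1-\ee^{-x}$
\citep[Theorem~2.10]{BoucheronLugosiMassart13}. The summands
$-(\wh\pi_h/n_h)g(Q_{h,i})$ give (b), and their centered versions give (e). For
(c), apply (b) to $-g$ and use $g^2\le g$ and
$(2bx\wt Pg)^{1/2}\le\wt Pg+bx/2$.

For $Y\ge0$ and $\lambda\ge0$, the inequality $\ee^{-z}\le1-z+z^2/2$, $z\ge0$,
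gives
\begin{equation}\label{eq:lower-mgf}
 \log\EE\ee^{\lambda(\EE Y-Y)}\le\lambda^2\EE Y^2/2.
\end{equation}
This and Chernoff's bound prove (d).

For (f), rescale to $\eps=1$ and put $k_h=\lfloor n_h/2\rfloor\ge n_h/3$. The
statistic $s_h^2(g)$ is the average, over all orderings of the sample, of the
mean of the $k_h$ iid variables $\{g(Q_{h,2i})-g(Q_{h,2i-1})\}^2/2$. These lie
in $[0,2]$ and have mean $\VV_{P_h}(g)$. Jensen's inequality and
\eqref{eq:lower-mgf} yield
\[
 \log\EE\ee^{\lambda(\sigma^2(g)-\wh\sigma^2(g))}
 \le\lambda^2\sum_h\frac{\wh\pi_h^4}{n_h^2k_h}\VV_{P_h}(g)
 \le3\lambda^2b^2\sigma^2(g).
\]
Hence $\sigma^2(g)\le\wh\sigma^2(g)+b\sigma(g)\sqrt{12x}$ with probability at
least $1-\ee^{-x}$, which implies (f). Finally, $\sqrt{24}+2/3<6$.
\end{proof}

%% =====================================================================
\section{A simultaneous multiscale inequality with observed envelopes}\label{sec:envelope}
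%% =====================================================================

A sample maximum is not a confidence bound for a population supremum
\citep[Proposition~5]{Serdyukova26}. It is, however, a confidence bound for a
high quantile \citep{Wilks41}, and this suffices for \eqref{eq:old}. Define
\[
 W_\ell=\max_{e\in\EEe_\ell}|G_e|,\qquad
 \wh\eps_\ell=\max_{h,i}W_\ell(Q_{h,i}).
\]

\begin{theorem}[Network bound without certified envelopes]\label{th:envelope}
Let $0<\alpha_0<1$ and $t_0=\log(2L/\alpha_0)$. With probability at least
$1-\alpha_a-\alpha_0$, for all $T\in\CC$,
\begin{equation}\label{eq:envelope}
 Z_T\le\sum_{(\ell,e)\in T}
 \Bigl\{\sigma(G_e)\sqrt{2t_\ell}+\tfrac23\wh\eps_\ell\,bt_\ell+4bt_0\Bigr\}.
\end{equation}
With probability at least $1-2\alpha_a-\alpha_0$, the same holds with
$\wh\sigma$ in place of $\sigma$ and $6$ in place of $\frac23$.
\end{theorem}
\begin{proof}
Let $\eps_\ell=\min\{z\ge0:\wt P(W_\ell>z)\le bt_0\}$, a pre-audit number. If
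$\eps_\ell>0$, then $\wt P(W_\ell\ge\eps_\ell)\ge bt_0$. Because
$n_h\ge\wh\pi_h/b$,
\[
 \PP\{\wh\eps_\ell<\eps_\ell\}
 \le\exp\Bigl\{-\sum_hn_hP_h(W_\ell\ge\eps_\ell)\Bigr\}\le\ee^{-t_0}.
\]
By Lemma~\ref{lem:single}(c), $\wh P(W_\ell>\eps_\ell)\le3bt_0$ except with
probability $\ee^{-t_0}$. So, outside an event of probability $\alpha_0$, this
inequality and $\eps_\ell\le\wh\eps_\ell$ hold at every level.

For $e\in\EEe_\ell$, let $G_e'$ be $G_e$ clipped to $[-\eps_\ell,\eps_\ell]$.
Then $|G_e-G_e'|\le\ind\{W_\ell>\eps_\ell\}$, with the same indicator for all
edges of the level. Therefore $\nu(G_e)\le\nu(G_e')+4bt_0$ for all of them.
Apply Lemma~\ref{lem:single}(e) to every $G_e'$ with $x=t_\ell$, at a total
cost $\alpha_a$, and use $\sigma(G_e')\le\sigma(G_e)$. Since
$Z_T=\sum_{(\ell,e)\in T}\nu(G_e)$, this proves \eqref{eq:envelope}. The second
assertion follows in the same way from \eqref{eq:eb} and
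$\wh\sigma(G_e')\le\wh\sigma(G_e)$.
\end{proof}

\begin{remark}[Relation to the bound with known envelopes]
The first two terms in \eqref{eq:envelope} are those of \eqref{eq:old} with
exact variances and with $\wh\eps_\ell$ treated as a known envelope. Unseen
queries cost $4bt_0$ per level, however many edges there are. The proof treats
levels separately, so at levels chosen before the audit one may keep the term
from \eqref{eq:old} and omit $4bt_0$.
\end{remark}

%% =====================================================================
\section{A simultaneous inequality free of the corpus size}\label{sec:load}
%% =====================================================================

We next use the maximum structure of $h_T$ to dispense with the network. Before
the audit, choose $K_0\ge0$ fragments as representatives. To each fragment $j$
assign an \emph{anchor} $a_j$, which is either zero or the relevance function
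of a representative. Define the \emph{load} and its audited mean by
\[
 \xi=\sum_j(r_j-a_j)^2,\qquad \wh d=\wh P\xi.
\]
The sum runs over the fragments that occur in $\CC$, whose individual scores we
now suppose to be observed. For $\CC=\HH_B$ this is already part of
Assumption~\ref{ass:audit}. With binary scores and $K_0=0$, the statistic
$\wh d$ is the weighted mean number of fragments relevant to an audited query.
At the other extreme, $a_j=r_j$ gives $K_0\le K$ and $\wh d=0$.

The proof keeps only the fragments of large weight, as is done in algorithms
for maximum coverage with bounded frequencies \citep{SkowronFaliszewski17}. The
others are handled by chaining with brackets \citep{Ossiander87}.

\begin{theorem}[Simultaneous bound in terms of the observed load]\label{th:load}
Fix $0<u\le1$ and $0<\alpha_a<1$. Put $t=\log(11/\alpha_a)$ and
\[
 \wh x=t+s\log\Bigl\{\ee\Bigl(1+\frac{K_0}s+\frac{2\wh d}{u^2}\Bigr)\Bigr\}.
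\]
With probability at least $1-\alpha_a$, for all $T\in\CC$,
\begin{equation}\label{eq:load}
 |Z_T|\le\min\Bigl\{\wh\sigma(D_T)\sqrt{2\wh x},\
 \sqrt{\wh v\wh x/2}+\sqrt{\wh vt/2}\Bigr\}
 +14u\sqrt{b\wh x}+\Bigl(47+7\log\frac1u\Bigr)b\wh x.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: truncation of the load.}
Put $\kappa=8bt$. If $\wt P(\xi>0)\le\kappa$, let $A=\{\xi=0\}$. Otherwise, by
continuity there is $z>0$ with $\wt P\min(\xi/z,1)=\kappa$, and we let
$A=\{\xi\le z\}$. In both cases $\wt P(A^c)\le\kappa$. Put
$d_*=\wt P(\xi\ind_A)$. In the first case $d_*=0$. In the second case
$d_*\le z\kappa$, and Lemma~\ref{lem:single}(d) gives
\[
 \wh d\ge z\,\wh P\min(\xi/z,1)\ge z(\kappa-\sqrt{2bt\kappa})=z\kappa/2
\]
except with probability $\ee^{-t}$. So $d_*\le2\wh d$ outside that event. Let
$x$ be the pre-audit number obtained from $\wh x$ by replacing $2\wh d$ with
$d_*$. It is enough to prove \eqref{eq:load} with $x$ in place of $\wh x$.
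Write $y=bx$, and note that $\kappa\le8y$ and $s\le x-t$.

\emph{Step 2: approximations and brackets.}
Let $\delta_j=|r_j-a_j|\ind_A$ and $w_j=\wt P\delta_j^2$, so that
$\sum_jw_j=d_*$. For $k\ge0$ put $u_k=u\exp\{(1-2^k)/2\}$. Call $j$
\emph{$k$-heavy} if $w_j>u_k^2/s$, and \emph{$k$-light} otherwise. Define
\[
 f_{T,k}=\max_{j\in T}r_{j,k},\qquad
 r_{j,k}=\begin{cases}r_j\ind_A+a_j\ind_{A^c},&j\text{ is $k$-heavy},\\
 a_j,&j\text{ is $k$-light}.\end{cases}
\]
For $k\ge1$, the difference $|f_{T,k}-f_{T,k-1}|$ is at most the maximum of
$\delta_j$ over the $(k-1)$-light members of $T$. Hence
\begin{equation}\label{eq:increments}
 \wt P(f_{T,k}-f_{T,k-1})^2\le u_{k-1}^2.
\end{equation}

Record the $k$-heavy members of $T$ and the representatives that anchor its
$k$-light members. This record determines $f_{T,k}$. It also determines
$f_{T,k-1}$, because $k$-light fragments are $(k-1)$-light. It consists of at
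most $s$ items from a list of at most $K_0+sd_*/u_k^2$. A list of $M$ items has
at most $\{\ee\max(1,M/s)\}^s$ subsets of size at most $s$. The number of
records is therefore at most
\begin{equation}\label{eq:count}
 \{\ee(1+K_0/s+d_*/u_k^2)\}^s
 \le\exp\{x-t+s(2^k-1)\}\le\exp\{2^k(x-t)\}.
\end{equation}

Place the $k$-light fragments successively in bins, closing a bin as soon as
its total weight exceeds $u_k^2/s$. Each bin has weight at most $2u_k^2/s$, and
there are at most $1+sd_*/u_k^2$ bins. Set
\[
 E_{T,k}=\ind_{A^c}+\max\{\delta_j:\ j\text{ lies in a bin that meets }T\}.
\]
Since $T$ meets at most $s$ bins, \eqref{eq:count} also bounds the number of
functions $E_{T,k}$, and
\begin{equation}\label{eq:brackets}
 |h_T-f_{T,k}|\le E_{T,k}\le1,\qquad
 \wt PE_{T,k}^2\le8y+2u_k^2,\qquad \wt PE_{T,k}\le8y+\sqrt2\,u_k.
\end{equation}

\emph{Step 3: the fine scales.}
Let $N$ be the least $k\ge0$ with $u_k\le y$. If $N\ge1$, then $u_{N-1}>y$
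gives
\[
 2^N\le2+4\log(u/y)=2+8\log(u/\sqrt y)+4\log(1/u).
\]
Using $\log z\le z/\ee$, we obtain the following bound, which also holds for
$N=0$:
\begin{equation}\label{eq:depth}
 2^Ny\le3u\sqrt y+\{2+4\log(1/u)\}y.
\end{equation}
Apply Lemma~\ref{lem:single}(b) at level $2^kx$ to all functions
$\pm(f_{T,k}-f_{T,k-1})$, $1\le k\le N$. By \eqref{eq:count} the failure
probability is at most $2\sum_{k\ge1}\ee^{-2^kt}\le\ee^{-t}$. Otherwise
\eqref{eq:increments} gives
\[
 |\nu(f_{T,N}-f_{T,0})|
 \le\sum_{k=1}^N\Bigl\{u_{k-1}\sqrt{2^{k+1}y}+\tfrac132^ky\Bigr\}
 \le5u\sqrt y+\tfrac232^Ny,
\]
because $\sum_{k\ge1}2^{(k+1)/2}\exp\{(1-2^{k-1})/2\}<4.8$. Next apply
Lemma~\ref{lem:single}(c) at level $2^Nx$ to all $E_{T,N}$. Except with
probability $\ee^{-t}$,
\[
 |\nu(h_T-f_{T,N})|\le\wt PE_{T,N}+\wh PE_{T,N}\le3(8+\sqrt2)y+2^Ny.
\]
Adding these bounds and using \eqref{eq:depth},
\begin{equation}\label{eq:fine}
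 |\nu(h_T-f_{T,0})|\le10u\sqrt y+\{32+7\log(1/u)\}y.
\end{equation}

\emph{Step 4: the coarsest scale.}
Put $g_T=f_{T,0}-h_{\wh S}$. There are at most $\ee^{x-t}$ such functions.
Apply Lemma~\ref{lem:single}(a) to $f_{T,0}$ and $1-f_{T,0}$ at level $x$, and
to $h_{\wh S}$ and $1-h_{\wh S}$ at level $t$. Except with probability
$4\ee^{-t}$,
\[
 |\nu(g_T)|\le\sqrt{\wh vx/2}+\sqrt{\wh vt/2}.
\]
Apply part (e) to $\pm g_T$, part (f) to $g_T$ and part (c) to $E_{T,0}^2$, all
at level $x$. Except with probability $4\ee^{-t}$, we have
$|\nu(g_T)|\le\wh\sigma(g_T)\sqrt{2x}+6y$ and $\wh PE_{T,0}^2\le4u^2+17y$. By
\eqref{eq:sigma-bounds} and \eqref{eq:brackets},
$\wh\sigma(g_T)\le\wh\sigma(D_T)+\{2b(4u^2+17y)\}^{1/2}$. Therefore
\[
 |\nu(g_T)|\le\wh\sigma(D_T)\sqrt{2x}+4u\sqrt y+15y.
\]
Add \eqref{eq:fine} to the smaller of the two bounds for $|\nu(g_T)|$. The
exceptional probabilities sum to at most $(1+1+1+4+4)\ee^{-t}=\alpha_a$.
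\end{proof}

\begin{remark}[Size of the radius]
The leading term of \eqref{eq:load} is that of a direct union bound, with
$\wh x$ in place of $\log(J/\alpha_a)$. For $K_0=0$ and fixed $u$, the number
$\wh x$ is of order $t+s\log(2+\wh d)$, however large the corpus is. It is
computed in one pass over the scores. The remainder constants are not
optimized, and for a small corpus \eqref{eq:old} or \eqref{eq:envelope} can be
tighter.
\end{remark}

%% =====================================================================
\section{Certified regret without a multiplicity correction}\label{sec:regret}
%% =====================================================================

Let $\alpha_s<\alpha<1$ and $t_\circ=\log\{3/(\alpha-\alpha_s)\}$. Put
$U^\circ_{\wh S}=0$ and, for $T\ne\wh S$,
\begin{equation}\label{eq:cert}
 U_T^\circ=\wh\Delta_T+\wh\sigma(D_T)\sqrt{2t_\circ}+6bt_\circ
 +\sqrt{2t_\circ/N_u}.
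\end{equation}
The certificate is $\ov R^\circ=\min\{1,\max_{T\in\CC}U_T^\circ\}$. The level
$t_\circ$ involves neither $J$ nor $H$.

\begin{theorem}[Postselection regret certificate]\label{th:regret}
For every $P$, $\PP\{R_B(\wh S)\le\ov R^\circ\}\ge1-\alpha$.
\end{theorem}
\begin{proof}
Let $T^\dagger$ be the first maximizer of $F$ over $\CC$ in a fixed ordering.
It is unknown but $\mathscr F_0$-measurable. With probability at least
$1-\alpha_s$, $R_B(\wh S)=\Delta_{T^\dagger}$. If $T^\dagger=\wh S$, then
$\Delta_{T^\dagger}=U^\circ_{T^\dagger}$. Otherwise use \eqref{eq:decomp}. By
\eqref{eq:eb},
$Z_{T^\dagger}\le\wh\sigma(D_{T^\dagger})\sqrt{2t_\circ}+6bt_\circ$ except with
probability $2\ee^{-t_\circ}$. Given $\mathscr F_0$, the number
$\wt PD_{T^\dagger}$ is an average of $N_u$ iid variables in $[-1,1]$ with mean
$PD_{T^\dagger}$. By Hoeffding's inequality,
$(P-\wt P)D_{T^\dagger}\le\sqrt{2t_\circ/N_u}$ except with probability
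$\ee^{-t_\circ}$. Thus $\Delta_{T^\dagger}\le U^\circ_{T^\dagger}$ except with
probability $\alpha-\alpha_s$, and the claim follows since $R_B\le1$.
\end{proof}

\begin{remark}[Improving a given network certificate]\label{rem:pathwise}
The same argument applies to $\ov R_{\mathrm{red}}$, since its union bounds are
needed only for $T^\dagger$ and the edges on its path. In the formulas of
\citet{Serdyukova26} one may replace $|\EEe_\ell|$ and $J$ by $1$, and the
total number $E$ of edges by $\min(E,L)$. The resulting certificate has the
same confidence level and is at most $\ov R_{\mathrm{red}}$ on every sample.
\end{remark}

%% =====================================================================
\section{The exact minimax size of a certificate}\label{sec:minimax}
%% =====================================================================

\subsection{Statement and upper bound}

From now on all costs equal $1$, $B$ is an integer, $\CC=\HH_B$, and $\wh S$ is
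a given set of $B$ fragments. The counts $n_h$ are deterministic and
$N_u\ge n$. An \emph{instance} is a joint law of $(X,r_1(Q),\ldots,r_K(Q))$.
Let $\mathcal P(d)$ be the set of instances with stratum probabilities $\pi$
and
\[
 \EE\sum_{j=1}^Kr_j(Q)^2\le d.
\]
Taking $d=K$ imposes no restriction on the scores. An unlabelled query reveals
its stratum, and an audited query reveals its stratum and all $K$ scores. A
\emph{certificate} $\ov R$ is any possibly randomized function of these data.
It may use $\pi$ and $d$. It is \emph{honest} if
$\PP\{R_B(\wh S)\le\ov R\}\ge1-\alpha$ on all of $\mathcal P(d)$. Recall $v$,
$m$ and $\psi$ from \eqref{eq:psi}.

\begin{theorem}[Exact minimax size]\label{th:minimax}
For every $0<\delta<1$ there are $m_0$ and $\psi_0>0$, depending only on
$\delta$, $\alpha$ and $\pi$, such that the following hold whenever $m\ge m_0$
and $\psi\le\psi_0$.
\begin{enumerate}
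\item[(i)] On every instance in $\mathcal P(d)$,
\[
 \PP\{\ov R^\circ\le R_B(\wh S)+(1+\delta)\psi\}\ge1-\delta.
\]
\item[(ii)] For every honest certificate $\ov R$ there is an instance in
$\mathcal P(d)$, with binary scores, on which
\[
 R_B(\wh S)\le\delta\psi\qquad\text{and}\qquad
 \PP\{\ov R\ge(1-\delta)\psi\}\ge1-\alpha-\delta.
\]
\end{enumerate}
\end{theorem}

It suffices to show that the assertions hold eventually along every sequence of
problems with $m\to\infty$ and $\psi\to0$, where $\delta$, $\alpha$ and $\pi$
are fixed. All limits below refer to such a sequence.

\begin{proof}[Proof of Theorem~\ref{th:minimax}(i)]
By the Cauchy--Schwarz inequality $v\ge1/n$, so $N_u\ge1/v\to\infty$. With
$\pi_*=\min_h\pi_h$, it follows that
\[
 \|\wh\pi-\pi\|_1=O_\PP(\sqrt v),\qquad \wh v=(1+o_\PP(1))v,\qquad
 b\le\frac{\wh v}{\min_h\wh\pi_h}=(1+o_\PP(1))\frac v{\pi_*}.
\]
Since $\Delta_T\le R_B(\wh S)$ for all $T$, relations
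\eqref{eq:sigma-bounds}, \eqref{eq:decomp} and \eqref{eq:cert} give
\[
 \ov R^\circ-R_B(\wh S)\le\max_T|Z_T|+\|\wh\pi-\pi\|_1
 +2\sqrt{\wh vt_\circ}+6bt_\circ+\sqrt{2t_\circ/N_u}.
\]
The terms after the first are $O_\PP(\sqrt v)=o_\PP(\psi)$.

Apply Theorem~\ref{th:load} with $\alpha_a=\delta/2$ and a fixed $u$. If
$d\le K/B$, take $K_0=0$. Then $\EE\wh d\le d$, so $\wh d=O_\PP(m)$. If
$d>K/B$, take $a_j=r_j$, so that $K_0/s=m$ and $\wh d=0$. In both cases
$\wh x\le(1+o_\PP(1))B\log m$, and hence
$b\wh x\le(2+o_\PP(1))\psi^2/\pi_*$. With probability at least $1-\delta/2$,
\[
 \max_T|Z_T|\le\{1+20u/\sqrt{\pi_*}+o_\PP(1)\}\psi.
\]
Choose $u=\delta\sqrt{\pi_*}/40$.
\end{proof}

\subsection{Instances whose regret is the value of a linear system}

A first attempt at (ii) would split the corpus into $B$ blocks and hide one
slightly better fragment in each. When $B$ is large compared with $m$, evidence
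accumulates across blocks and the presence of these fragments is detected. We
therefore hide them under \emph{both} hypotheses. The hypotheses differ in
whether the better fragments can be used together, which is decided by a sparse
system of linear equations. Expressing constraints through coverage is familiar
from hardness of approximation \citep{Feige98}.

Fix $0<\eta<1$ and an integer $k\ge2$, and put
\[
 M=\Bigl\lfloor\frac m{2k^2}\Bigr\rfloor-1,\qquad
 \theta=(1-\eta)\sqrt{\tfrac12vB\log M},\qquad
 \theta_h=\frac{\theta\pi_h}{n_hv},\qquad \zeta=2k\theta.
\]
Then $\theta\le\psi$, $\theta=(1-\eta-o(1))\psi$ and $\zeta\to0$. Moreover,
\begin{equation}\label{eq:theta}
 \sum_h\pi_h\theta_h=\theta,\qquad \sum_hn_h\theta_h^2=\theta^2/v,\qquad
 \theta_h\le\theta/\pi_h\to0.
\end{equation}

Let $\Gamma$ be a directed multigraph, possibly with loops, on
$V=\lceil B/k\rceil$ vertices, with edges $p=1,\ldots,B$. Edge $p$ has two
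\emph{ends}, attached to vertices $p^-$ and $p^+$. \emph{Block} $p$ consists of
the fragments
\[
 (p,z^-,z^+,i),\qquad z^-,z^+\in\ZZ_k,\quad 0\le i\le M,
\]
where $\ZZ_k$ is the group of integers modulo $k$. Such a fragment
\emph{assigns} the values $z^-$ and $z^+$ to the two ends of $p$. The blocks
contain $Bk^2(M+1)\le K$ fragments, and all other fragments have score zero. We
name the fragments so that $\wh S=\{(p,0,0,0):1\le p\le B\}$.

Given $\Gamma$, $c\in\ZZ_k^B$ and $\iota\in\{1,\ldots,M\}^B$, a query in
stratum $h$ is generated as follows. Scores that are not mentioned are zero.
\begin{itemize}
\item With probability $1-\zeta$ it is a \emph{coin query}. Choose a block $p$
uniformly, and draw independent bits $Y_{a,i}$ for $a\in\ZZ_k$ and
$0\le i\le M$. All are fair except $Y_{c_p,\iota_p}$, which has mean
$\frac12+\theta_h$. Fragment $(p,z^-,z^+,i)$ has score $Y_{z^+-z^-,i}$.
\item With probability $\zeta$ it is a \emph{check query}. Choose an end
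$\omega$ uniformly among the $2B$ ends, an end $\omega'$ uniformly among those
at the same vertex (including $\omega$), and $a\in\ZZ_k$ uniformly. A fragment
has score $1$ if it assigns to $\omega$ a value other than $a$, or if it
assigns $a$ to $\omega'$.
\end{itemize}
At most $2k^2(M+1)\le d$ scores are nonzero, so the instance belongs to
$\mathcal P(d)$. Let
\[
 \val(\Gamma,c)=\max_{z\in\ZZ_k^V}\frac1B\,\#\{p:\ z_{p^+}-z_{p^-}=c_p\}.
\]

\begin{lemma}[Regret of the constructed instance]\label{lem:value}
If $\zeta\le1/10$, then $R_B(\wh S)=(1-\zeta)\,\theta\val(\Gamma,c)$.
\end{lemma}
\begin{proof}
Call a set a \emph{transversal} if it consists of one fragment from each block.
Suppose that a feasible set has two fragments in one block. Then another block
is empty. Replace one of the two by a fragment of the empty block.

The gain on coin queries is at least $(1-\zeta)/(2B)$. A coin query is lost
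only if the removed fragment scores $1$ and its retained companion scores $0$.
The two read either the same bit or independent bits, so by \eqref{eq:theta}
this loss is at most $(1-\zeta)(\frac14+\frac\theta2)/B$. Each of $\omega$ and
$\omega'$ is uniform over all ends, so the loss on check queries is at most
$2\zeta/B$. Since $\theta\le\zeta/4$, we have
$(1-\zeta)(\frac14-\frac\theta2)>2\zeta$, and the exchange increases $F$. An
optimal set therefore has at most one fragment per block. By monotonicity, some
transversal is optimal.

For a transversal $T$, let $\gamma$ be the fraction of blocks in which its
fragment reads the biased bit. Let $\chi$ be the probability that $T$ assigns
different values to $\omega$ and $\omega'$. A check query is uncovered exactly
when $\omega$ has value $a$ and $\omega'$ does not, which has probability
$\chi/k$. For $\wh S$ we have $\gamma=\chi=0$. Consequently
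\begin{equation}\label{eq:transversal}
 \Delta_T=(1-\zeta)\theta\gamma-\zeta\chi/k=(1-\zeta)\theta\gamma-2\theta\chi.
\end{equation}
Give each non-isolated vertex the value of a uniformly chosen end attached to
it. The expected number of ends that disagree with their vertex is $2B\chi$, so
some $z\in\ZZ_k^V$ has at most that many disagreeing ends. If the fragment in
block $p$ reads the biased bit and both ends of $p$ agree with $z$, then
$z_{p^+}-z_{p^-}=c_p$. Thus $\gamma\le\val(\Gamma,c)+2\chi$, and
\eqref{eq:transversal} gives $\Delta_T\le(1-\zeta)\theta\val(\Gamma,c)$.
Equality holds for $T=\{(p,z_{p^-},z_{p^+},\iota_p):1\le p\le B\}$ with a
maximizing $z$.
\end{proof}

\subsection{The audit does not reveal whether the system is solvable}

Call the type of each audited query, together with the block of each coin
query, the \emph{layout}. Its law does not depend on $(\Gamma,c,\iota)$. Given
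the layout, let $\mathsf L_{p,a}$ be the law of all the bits drawn in block $p$
when $c_p=a$ and $\iota_p$ is uniform. Let $\mathsf L_p$ be their law when all
bits are fair. The next lemma is a truncated second-moment calculation of the
kind used in sparse detection \citep{IngsterSuslina03}.

\begin{lemma}[A single block]\label{lem:block}
With the expectation taken over the layout,
$\EE\TV(\mathsf L_{p,a},\mathsf L_p)\to0$. The same is true if $\zeta$ is
replaced by $0$.
\end{lemma}
\begin{proof}
Let $\Lambda_i$ be the product of $1+2\theta_h(2Y_{a,i}-1)$ over the coin
queries of block $p$, where $h$ is the stratum of the query. The density of
$\mathsf L_{p,a}$ with respect to $\mathsf L_p$ is
$M^{-1}\sum_{i=1}^M\Lambda_i$. Under $\mathsf L_p$ the $\Lambda_i$ are iid with
mean $1$. Put $\tau=M^{1-\eta}$. The variable
$\Lambda_i\ind\{\Lambda_i\le\tau\}$ has variance at most $\tau$, so
\[
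 \TV(\mathsf L_{p,a},\mathsf L_p)
 \le\tfrac12\sqrt{\tau/M}
 +\EE_{\mathsf L_p}\bigl[\Lambda_1\ind\{\Lambda_1>\tau\}\bigr].
\]
The first term tends to zero. The second, averaged over the layout, is the
probability that $\log\Lambda_1>(1-\eta)\log M$ when bit $(a,1)$ is biased.

Under that law $\log\Lambda_1$ is a sum of $n$ independent terms, one for each
audited query. A query in stratum $h$ contributes with probability at most
$1/B$. Its contribution then has mean $(2+o(1))\theta_h^2$ and absolute value
$O(\theta_h)$. By \eqref{eq:theta}, the sum has mean at most
\[
 (2+o(1))\frac{\theta^2}{vB}=\{(1-\eta)^2+o(1)\}\log M
\]
and variance $O(\log M)$. Chebyshev's inequality completes the proof.
\end{proof}

We now define two priors. Under both, the $2B$ endpoints of $\Gamma$ and the
indices $\iota_p$ are independent and uniform. Under prior $0$, the vector $c$
is uniform and independent of $(\Gamma,\iota)$. Under prior $1$,
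$c_p=z_{p^+}-z_{p^-}$ for a uniform $z\in\ZZ_k^V$ independent of
$(\Gamma,\iota)$. Let $\PP_0$ and $\PP_1$ be the resulting laws of the data. We
compare them through an erasure channel, as in the information-percolation
method \citep{AbbeBoix20,PolyanskiyWu20}.

\begin{lemma}[All blocks together]\label{lem:global}
$\TV(\PP_0,\PP_1)\to0$.
\end{lemma}
\begin{proof}
Disclosing $\Gamma$, the layout and all the bits can only increase the
distance. Given $\Gamma$ and the layout, the check queries and the unlabelled
sample are independent of the bits and have the same law under both priors, so
they may be ignored. Given also $c$, the blocks are independent with laws
$\mathsf L_{p,c_p}$.

Let $1-\rho_p$ be the total mass of the measure $\min_a\mathsf L_{p,a}$. It
depends only on the layout. Since
$\min_a\mathsf L_{p,a}\ge\mathsf L_p-\sum_a(\mathsf L_p-\mathsf L_{p,a})_+$,
we have $\rho_p\le\sum_a\TV(\mathsf L_{p,a},\mathsf L_p)$. The mean
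$\rho=\EE\rho_p$ is the same for all $p$, and $\rho\to0$ by
Lemma~\ref{lem:block}. We can write
\[
 \mathsf L_{p,a}=(1-\rho_p)\mathsf L_p'+\rho_p\mathsf L_{p,a}''
\]
with probability measures $\mathsf L_p'$ and $\mathsf L''_{p,a}$, the first of
which does not depend on $a$. Form a random set $I$ by including each edge $p$
with probability $\rho_p$, independently given the layout. The bits can be
simulated from the layout, $I$ and $(c_p)_{p\in I}$, by the same rule under
both priors. It therefore suffices to compare the two laws of the layout,
$\Gamma$, $I$ and $(c_p)_{p\in I}$.

The layout and $I$ are independent of $(\Gamma,c)$. If the edges in $I$ form a
forest, then $(c_p)_{p\in I}$ is uniform under both priors, because differences
of independent uniform variables along a forest are independent and uniform.
The distance is thus at most the probability that $I$ contains an undirected
cycle, where loops and parallel edges count as cycles.

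Given $|I|=i$, there are at most $(2i)^j$ sequences of $j$ distinct edges of
$I$, each with a direction of traversal. Such a sequence forms a closed walk
with probability $V^{-j}$. The conditional probability of a cycle is therefore
at most $\min\{1,\sum_{j\ge1}(2i/V)^j\}\le4i/V$. It follows that
\[
 \TV(\PP_0,\PP_1)\le4\,\EE|I|/V=4\rho B/V\le4k\rho\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}(ii)]
Take $\eta=\delta/2$ and choose $k$ with $(2+\log k)/k\le\eta^2$. Under prior
$0$, the number $N_z$ of equations satisfied by a fixed $z$ is binomial with
parameters $B$ and $1/k$, so $\EE\ee^{N_z}\le\ee^{2B/k}$. Adding a constant to
all coordinates of $z$ does not change $N_z$. Hence only $k^{V-1}\le k^{B/k}$
vectors need be considered, and Jensen's inequality gives
\[
 \EE\val(\Gamma,c)\le\frac1B\log\bigl(k^{B/k}\ee^{2B/k}\bigr)\le\eta^2.
\]
So $\val(\Gamma,c)\le\eta$ with probability at least $1-\eta$ under prior $0$.

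Under prior $1$, $\val(\Gamma,c)=1$. By Lemma~\ref{lem:value} the regret is
then $r=(1-\zeta)\theta=(1-\eta-o(1))\psi$, and honesty gives
$\PP_1\{\ov R\ge r\}\ge1-\alpha$. By Lemma~\ref{lem:global}, the event
$\{\ov R\ge r,\ \val(\Gamma,c)\le\eta\}$ has probability at least
$1-\alpha-\eta-o(1)$ under prior $0$. Some instance with
$\val(\Gamma,c)\le\eta$ therefore satisfies
$\PP\{\ov R\ge r\}\ge1-\alpha-\eta-o(1)$. By Lemma~\ref{lem:value}, its regret
is at most $\eta\theta\le\delta\psi$.
\end{proof}

\begin{remark}[Adaptive allocation and the number of labels]
For a total of $n$ queries, $v$ is smallest under proportional allocation,
where it equals $1/n$ up to rounding. Part (ii) holds with $v=1/n$ for every
audit of at most $n$ queries, even if the strata are chosen from earlier
labels. Indeed, take $\theta_h=\theta$ for all $h$. Then \eqref{eq:theta}
holds, all strata have the same score distribution, and the audit can be
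simulated from $n$ iid score vectors. Thus
$(1+o(1))B\log m/(2\eps^2)$ audited queries are necessary and sufficient for a
worst-case excess $\eps$, as $m\to\infty$ and $\eps\to0$. The lower bound gives
the certificate no other information about the scores, so any further labelled
queries that it uses must be counted in $n$.
\end{remark}

%% =====================================================================
\section{Comparison with network certificates}\label{sec:compare}
%% =====================================================================

We keep the setting of Section~\ref{sec:minimax} and show that no choice of
network brings $\ov R_{\mathrm{red}}$ down to the minimax size.

\begin{proposition}[Lower bounds for every network]\label{prop:compare}
\leavevmode
\begin{enumerate}
\item[(i)] Let $m\to\infty$ and $\psi\to0$. There are instances in
$\mathcal P(d)$ with $R_B(\wh S)=0$ such that, for every fixed $\delta>0$,
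every choice of networks and all $\ov v_e,\ov b_e$ as in
Section~\ref{sec:network},
\[
 \PP\{\ov R_{\mathrm{red}}\ge(2-\delta)\psi\}\ge1-\alpha_a-\alpha_v-o(1).
\]
\item[(ii)] If all scores vanish and the universal choice $\ov b_e=2b$ is used,
then for every network
$\max_{T\ne\wh S}\mathfrak R(T)\ge\frac2{3n}\log(J/\alpha_a)$. In particular,
$\ov R_{\mathrm{red}}=1$ once $\log J\ge3n/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Use the blocks of Section~\ref{sec:minimax} with $k=2$, no check queries
and only fair bits. Every transversal is optimal, so $R_B(\wh S)=0$. For a
transversal $T$ we also have $Z_T=-\wh\Delta_T$.

Let $\mathfrak R^*(T)$ be the radius in \eqref{eq:old} computed with the exact
values $\sigma^2(G_e)$ and $d_\infty(e)$. It is pre-audit, and it bounds all
$Z_T$ with probability at least $1-\alpha_a$. Flipping all bits preserves the
law of the audit and changes the sign of $Z_T$ for every transversal. Hence,
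with probability at least $1-\alpha_a$, we have
$\wh\Delta_T\le\mathfrak R^*(T)$ for all transversals. With probability at
least $1-\alpha_v$, $\mathfrak R^*\le\mathfrak R$. On both events,
\[
 \ov R_{\mathrm{red}}\ge\min\Bigl\{1,\ 2\max_{T\text{ transversal}}\wh\Delta_T\Bigr\}.
\]

Let $C_{p,i}$ be the sum of $(\wh\pi_h/n_h)(Y_{0,i}-Y_{0,0})$ over the audited
queries of block $p$. The maximum above is at least $\sum_pC_p$, where
$C_p=\max_{0\le i\le M}C_{p,i}\ge0$. Fix $\eta$, and let $\theta$ and
$\theta_h$ be as before. If bit $(0,i)$ were biased, for some $i\ge1$, then
given $\wh\pi$ the variable $C_{p,i}$ would have mean
$(1+o_\PP(1))\theta/B$ and variance at most $\wh v/B=o_\PP(\theta^2/B^2)$. Thus
$C_p\ge(1-\eta)\theta/B$ with probability tending to one under
$\mathsf L_{p,0}$. By Lemma~\ref{lem:block} the same holds with fair bits. By
Markov's inequality, the fraction of blocks where it fails is $o_\PP(1)$. So
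$\sum_pC_p\ge\{(1-\eta)^2-o_\PP(1)\}\psi$, and $\eta$ is arbitrary.

(ii) Let $J_\ell$ be the number of $T\ne\wh S$ whose last nontrivial edge is at
level $\ell$. That edge has first entry $T$, so $J_\ell\le|\EEe_\ell|$. Since
$\sum_\ell J_\ell=J$, some level has $J_\ell/\alpha_\ell\ge J/\alpha_a$. A
competitor counted at this level has
$\mathfrak R(T)\ge\frac23b\log(J/\alpha_a)$. Finally, $b\ge1/n$ and
$\wh\Delta_T=0$.
\end{proof}

Since $\psi$ scales as $n^{-1/2}$, part (i) means that a network certificate
needs asymptotically at least four times as many audited queries as
$\ov R^\circ$ to reach the same worst-case excess. On the instance in (ii),
$\ov R^\circ$ and the radius \eqref{eq:load} with $K_0=0$ do not depend on $K$.

\paragraph{Numerical illustration.}
The deterministic example in \citet{Serdyukova26} has $J=5000$,
$\wh v=b=0.001$ and $\alpha_a=0.05$. The audit radius there is $0.159$ for the
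direct union bound, and $0.115$ for a two-level network with a certified
envelope of $0.05$. For certifying regret, Remark~\ref{rem:pathwise} reduces
the direct radius to $\sqrt{2\wh v\log20}+\frac23b\log20\approx0.079$, with no
assumption of redundancy. These numbers are evaluations of the formulas; we
have not run simulations.

\medskip
Two questions are left open. Theorem~\ref{th:minimax} does not give the
constant when $m$ stays bounded. It also does not exclude certificates that are
smaller than $\ov R^\circ$ on particular instances while matching it in the
worst case.

\end{document}
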